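# Noisy Quantum State and Process Tomography without Pauli Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li *et al.* (arXiv:2603.01521) showed that expectation values of a noisy random circuit can be learned for arbitrary input states. The cost is polynomial at constant noise and quasi-polynomial at any noise strength and depth. Their proof uses Pauli-path expansions and two results imported from classical simulation. We give a short, self-contained proof that needs none of these. The arbitrary-noise bound follows by averaging over the first layer of gates alone. The constant-noise bound follows by an induction that removes one gate at a time, and it holds at every depth. Both arguments cover unital and non-unital noise together. A separate extension shows that, for Haar-random gates, polynomial cost is achievable at every noise strength, including zero, with no knowledge of the architecture.

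## I. Introduction

Testing a quantum processor means predicting its behaviour from a limited number of experiments. For general states and processes, the number required is exponential in the number of qubits [1, 2]. Efficient methods therefore settle for average-case guarantees. Huang, Chen and Preskill [3] average over the input state and allow any process. Li *et al.* [4] allow any input state and average over a noisy random circuit.

The main theorem of Ref. [4] concerns a simple algorithm, which estimates selected Pauli coefficients of the Heisenberg-evolved observable. Its analysis is much less simple. The observable is expanded in Pauli paths through the entire circuit. The low-weight propagation theorem of Ref. [5] is adapted to noise, with non-unital channels handled by a contraction lemma for non-physical maps from Ref. [6]. Truncation of paths is then compared with truncation of their endpoints. A simulator needs such tools because it truncates after every layer. A learner truncates only once, which suggests a question:

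*Can the learning theorem be proved without following the observable along its paths?*

We show that it can. For arbitrary noise, we treat everything after the first layer as one unknown channel and use only the fact that it keeps the observable bounded. For constant noise, we observe that a gate meeting a Pauli string splits it into at most sixteen uncorrelated terms and removes a constant fraction of its squared norm. One application of Hoeffding's inequality then gives all three regimes of the main theorem. **Appendix B contains this entire proof.** Appendix A treats the state-learning theorem of Ref. [4], and Appendix C proves the polynomial extension.

Several ingredients are borrowed. The estimator is that of Refs. [3, 4]. The one-layer bound with rate $2/3$ is due to Ref. [3] and is also the starting point of Ref. [5]; our observation is that one layer already suffices here. Factoring a depolarizing channel out of the noise is an idea from Ref. [6], although our remaining factor is a physical channel. Trading branching against damping underlies the simulation algorithms of Refs. [6–8], and our induction is a compact form of that trade. The extension uses the identity–swap calculus for second moments [9–11] and the Goldreich–Levin search [12–14].

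## II. Preliminaries and notation

Let $\mathcal P_n=\{I,X,Y,Z\}^{\otimes n}$. The weight $|P|$ of a string is the size of its support. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Schatten 2-norm.

**Definition 1 (Pauli truncation).** For a Hermitian operator $B=\sum_P B_PP$ and a list $T\subseteq\mathcal P_n$, put
$$\|B\|_F^2=\sum_PB_P^2=2^{-n}\operatorname{Tr}B^2,\qquad \Pi_TB=\sum_{P\in T}B_PP .$$
The list $T_l$ consists of all strings of weight at most $l$.

**Definition 2 (Noise strength).** A single-qubit channel $\mathcal E$ has strength $\gamma\in[0,1)$ if $\|\mathcal E^\dagger(\sigma)\|_F\le1-\gamma$ for $\sigma=X,Y,Z$.

Every channel qualifies with $\gamma=0$. For a Pauli channel, the condition bounds the moduli of the three damping factors. For a non-unital channel, Ref. [4] defines $1-\gamma$ as a maximum of ratios that include these three norms, so its parameter qualifies too.

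Besides the inequalities of Markov and Hoeffding, we use three textbook facts [15, 16].

1. A linear map is completely positive if its Choi matrix is positive semidefinite.
2. For a channel $\Phi$ and Hermitian $B$, we have $\|\Phi^\dagger(B)\|\le\|B\|$ and $\Phi^\dagger(B)^2\le\Phi^\dagger(B^2)$. The latter is Kadison's inequality.
3. If $U$ is drawn from a unitary 2-design on $r$ qubits and $R,R'\in\mathcal P_r$, then
$$
\mathbb E\,[U^\dagger RU\otimes U^\dagger R'U]=
\begin{cases}
0,&R\ne R',\\
I\otimes I,&R=R'=I,\\
\frac1{4^r-1}\sum_{P\ne I}P\otimes P,&R=R'\ne I.
\end{cases}\tag{1}
$$

## III. Noisy Quantum Circuit Setup

The process to be learned is
$$\mathcal C=\mathcal E^{\otimes n}\mathcal C_d\cdots\mathcal E^{\otimes n}\mathcal C_1,\tag{2}$$
where $\mathcal E$ has strength $\gamma$. Each layer $\mathcal C_t$ applies two-qubit gates to arbitrary disjoint pairs, and all gates are drawn independently from 2-designs. As in the analysis of Ref. [4], which takes the layers to be locally scrambling, each layer covers every qubit. An unpaired qubit receives a random single-qubit gate.

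The observable is $O=\sum_{j=1}^Mc_jQ_j$, with distinct $Q_j\in\mathcal P_n$ of any weight and $M=\mathrm{poly}(n)$. An additive error requires a scale, which we fix by
$$\|O\|_F\le1\ \text{ if }\mathcal E\text{ is unital},\qquad \|O\|\le1\ \text{ otherwise}.\tag{3}$$
In both cases $\|O\|_F\le1$, and so $\|O\|\le\sum_j|c_j|\le\sqrt M$.

Put $A=\mathcal C^\dagger(O)$. A sample consists of an input $|\psi\rangle$ and a label $y$ with mean $\langle\psi|A|\psi\rangle$ and $|y|\le\|O\|$. The label may be the exact expectation value or a single measurement outcome. Given $0<\epsilon,\delta\le1/2$, the learner must output a function $f$ such that
$$\Pr\big[\,|f(\rho)-\operatorname{Tr}(O\,\mathcal C(\rho))|\le\epsilon\,\big]\ge1-\delta\quad\text{for every state }\rho.\tag{4}$$
As in Ref. [4], the probability is over the circuit and the samples, and $\rho$ is not known during training.

## IV. Noisy Quantum State Tomography

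We begin with states, where no truncation is needed. Unital noise makes the purity exponentially small on average. Either the maximally mixed state is already a good answer, or $n$ is small enough for full tomography.

**Theorem 1 (Noisy state learning).** *Let $\mathcal E$ be unital with $\gamma>0$, and let $\rho=\mathcal C(|0^n\rangle\langle0^n|)$. At any depth, $(\epsilon\delta)^{-\mathcal O(1/\gamma)}$ copies and time suffice to output a description of $\hat\rho$ with $\|\rho-\hat\rho\|_2\le\epsilon$, with probability at least $1-\delta$.*

The proof is in Appendix A.

## V. Noisy Quantum Process Tomography

Fix an input state $\rho$. The cost of keeping only the strings in a list $T$ is
$$\Delta(T)=\mathbb E_{\mathcal C}\Big[\big(\operatorname{Tr}\rho(A-\Pi_TA)\big)^2\Big].$$
We need short lists, independent of $\rho$, for which $\Delta$ is small.

### A. Constant noise strength

Allowing each term of $O$ to split at most $k$ times gives the first list.

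**Lemma 1 (Constant-noise truncation).** *For every integer $k\ge0$ there is a list $H$ of at most $M16^k$ strings with*
$$\Delta(H)\le M(1-\gamma)^{2k}.$$
*It can be computed from the gate positions and the $Q_j$ in time $\mathcal O(nM16^k)$.*

### B. Arbitrary noise strength

The first layer spreads a high-weight string evenly over many strings. A state cannot have large expectation on most of them.

**Lemma 2 (Arbitrary-noise truncation).** *Let $\lambda=\min\{1,5(1-\gamma)\}$. For every integer $l\ge0$,*
$$\Delta(T_l)\le(2\lambda/3)^{l+1}.$$

Both lemmas feed into the same algorithm.

> **Algorithm 1: Process learning**
>
> **Input:** a list $T$ and a sample size $N$.
>
> 1. Draw product states $\psi_1,\dots,\psi_N$, choosing each qubit uniformly from the six Pauli eigenstates. Collect their labels $y_1,\dots,y_N$.
> 2. For each $P\in T$, compute $\hat A_P=\frac{3^{|P|}}N\sum_iy_i\langle\psi_i|P|\psi_i\rangle$.
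>
> **Output:** $f(\rho)=\sum_{P\in T}\hat A_P\operatorname{Tr}(\rho P)$.

The following is the main theorem of Ref. [4]. It combines Theorems 2 and 3 of that paper, as its formal appendix statement does.

**Theorem 2 (Noisy process learning).** *Let*
$$l_*=\left\lceil\frac{\log(1/\epsilon\delta)}{\log\big(3/[2(1-\gamma)^2]\big)}\right\rceil .$$
*For any architecture and depth, and for unital or non-unital noise, Algorithm 1 with a suitable list achieves (4) at the following costs.*

1. ***Constant noise.*** *If $\gamma>0$, it uses $(M/\epsilon\delta)^{\mathcal O(1/\gamma)}$ samples and time $n(M/\epsilon\delta)^{\mathcal O(1/\gamma)}$.*
2. ***Arbitrary noise.*** *For any $\gamma\in[0,1)$, it uses $n^{\mathcal O(l_*)}\epsilon^{-2}\log(1/\delta)$ samples and time.*
3. ***Local geometry.*** *If the gates are local in $D$ dimensions and $O$ has constant-size support, it uses $(\mathcal O(d^D))^{\mathcal O(l_*)}\epsilon^{-2}\log(1/\delta)$ samples. The time is $n$ times a bound of the same form.*

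Appendix B proves both lemmas and the theorem. Table I compares the two proofs.

**Table I.** Ingredients of the process-learning theorem.

| Step | Li *et al.* [4] | This work |
|---|---|---|
| Weight truncation | Path expansion, the propagation theorem of [5], its noisy version, and a comparison of paths with endpoints | An average over the first layer |
| Non-unital noise | A non-physical map and the contraction lemma of [6] | The same argument as for unital noise |
| Polynomial list | A count of legal paths, at logarithmic depth | An induction on gates, at any depth |

Three details of the statement deserve comment.

*Side information.* As in Ref. [4], the list in case 1 uses the gate positions and the $Q_j$, and the list in case 3 uses the light cone of $O$. Case 2 uses no structural information.

*Dependence on $M$.* Ref. [4] also counts $M2^{\mathcal O(l)}$ strings at constant noise, but suppresses $M$ in its final formula. We display it. When $\sum_j|c_j|\le1$, Lemma 3 below removes it from the sample size.

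*Normalization.* Ref. [4] states none. Its proof takes $\|O\|_F=\mathcal O(1)$ and applies Hoeffding's inequality as if the labels were bounded by a constant. Condition (3) covers all bounded observables, and needs only the Frobenius bound for unital noise. For non-unital noise, the Frobenius bound alone does not control weight truncation, as the remark in Appendix B.2 shows. The next theorem covers that case as well.

### C. A polynomial bound at every noise strength

A second induction shows that short lists exist even without noise.

**Lemma 3 (Noise-independent truncation).** *Suppose $\sum_j|c_j|\le1$. For every integer $k\ge0$ there is a list $H$ of at most $9^k$ strings with $\Delta(H)\le(2/3)^k$. It depends only on $O$, $\mathcal E$ and the gate positions.*

The important strings can also be found from data.

**Theorem 3 (Structure-agnostic polynomial learning).** *Let the gates be Haar-random or uniformly random Clifford, let $\mathcal E$ be any single-qubit channel, and assume only $\|O\|_F\le1$. A learner given just $n,M,\epsilon,\delta$ achieves (4) with $\mathrm{poly}(n,M,1/\epsilon,1/\delta)$ product-state samples and time. The polynomial does not depend on the noise, the depth or the architecture.*

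Both statements are proved in Appendix C. Neither is used for Theorem 2.

## VI. Discussion

The proof identifies where the guarantee for arbitrary inputs comes from. A random first layer does the job that a random input does in Ref. [3]. Cases 2 and 3 of Theorem 2 therefore remain true when all later gates are fixed arbitrarily. Randomness in the rest of the circuit serves only to shorten the list to polynomial size.

We have not optimized any exponent. It would be useful to find the best exponents in Theorem 3, and to know whether it extends to circuits with fixed entangling gates and random single-qubit rotations.

## Appendix A: Learning a Quantum State

*Proof of Theorem 1.* The purity is the expectation, in two copies of $\rho$, of the operator that swaps them. This operator is a product over the gates of the last layer. On a gate with $r\in\{1,2\}$ qubits, the factor is $F=2^{-r}\sum_{P\in\mathcal P_r}P\otimes P$.

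For $P\ne I$, the operator $\mathcal E^{\dagger\otimes r}(P)$ is traceless by unitality, and its squared Frobenius norm is at most $1-\gamma$. By (1), the adjoint of the noisy gate, applied to both copies, sends $F$ on average to
$$2^{-r}\Big(I+q\sum_{P\neq I}P\otimes P\Big)=2^{-r}(1-q)I+qF\qquad\text{for some }0\le q\le1-\gamma .$$
The two coefficients are nonnegative and sum to at most $1-\gamma/2$. Every product of swaps has expectation at most one, and the layer has at least $n/2$ gates. Hence
$$\mathbb E\|\rho-I/2^n\|_2^2\le\mathbb E\operatorname{Tr}\rho^2\le e^{-\gamma n/4}.$$

If $e^{-\gamma n/4}\le\epsilon^2\delta$, output $I/2^n$ and apply Markov's inequality. Otherwise $2^n\le(\epsilon\delta)^{-\mathcal O(1/\gamma)}$. In that case, measure every $\operatorname{Tr}(\rho P)$ to accuracy $\epsilon2^{-n/2}$, which determines $\rho$ to Schatten 2-norm error $\epsilon$. By Hoeffding's inequality and a union bound, this costs $2^{\mathcal O(n)}\epsilon^{-2}\log(1/\delta)$. ∎

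## Appendix B: Learning a Quantum Process

Write $A=\mathcal C_1^\dagger(B)$, where $B$ is independent of the first layer. For a string $R$, let $S(R)$ be the set of qubits in those first-layer gates that meet its support. Let $K(R)$ be the set of strings $P$ with $S(P)=S(R)$. Applying (1) to each gate of the first layer gives
$$\mathbb E[A\otimes A]=\sum_R\frac{\mathbb E[B_R^2]}{|K(R)|}\sum_{P\in K(R)}P\otimes P.\tag{B1}$$
In particular $\mathbb E[A_PA_{P'}]=0$ for $P\ne P'$, so
$$\Delta(T)=\sum_{P\notin T}\mathbb E[A_P^2]\,(\operatorname{Tr}\rho P)^2,\qquad\text{and hence}\qquad\Delta(T\cap T')\le\Delta(T)+\Delta(T').\tag{B2}$$

### 1. Under constant noise

*Proof of Lemma 1.* Regard the circuit as a sequence of noisy gates, each a random gate followed by the noise on its own qubits. We claim that for any such sequence $\mathcal V$, any string $Q$ and any $k\ge0$, there is a list $H_k(\mathcal V,Q)$ of at most $16^k$ strings with
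$$\mathbb E\sum_{P\notin H_k(\mathcal V,Q)}(\mathcal V^\dagger Q)_P^2\le(1-\gamma)^{2k}.\tag{B3}$$

For $k=0$, take the empty list, since $\|\mathcal V^\dagger Q\|_F\le\|\mathcal V^\dagger Q\|\le1$. For $k\ge1$, use induction on the number of gates. If there are none, take $\{Q\}$. Otherwise write $\mathcal V=\mathcal G\circ\mathcal V'$, where $\mathcal G$ is the last noisy gate. If $\mathcal G$ misses the support of $Q$, then $\mathcal G^\dagger Q=Q$, and we take $H_k(\mathcal V',Q)$.

If $\mathcal G$ meets the support, then $\mathcal G^\dagger Q=\sum_Ra_RR$, where $R$ runs over the at most 16 strings that agree with $Q$ outside the gate. By (1), $\mathbb E[a_Ra_{R'}]=0$ for $R\ne R'$. The Frobenius norm is unitarily invariant and multiplicative over tensor products, so Definition 2 gives $\sum_Ra_R^2\le(1-\gamma)^2$. Take $H_k(\mathcal V,Q)=\bigcup_RH_{k-1}(\mathcal V',R)$. Since the $a_R$ are independent of $\mathcal V'$, the left side of (B3) equals
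$$\sum_R\mathbb E[a_R^2]\;\mathbb E\sum_{P\notin H_k(\mathcal V,Q)}(\mathcal V'^\dagger R)_P^2\le(1-\gamma)^2(1-\gamma)^{2(k-1)}.$$
This proves the claim.

Now let $H=\bigcup_jH_k(\mathcal C,Q_j)$. Since $\sum_jc_j^2\le1$, Cauchy–Schwarz gives $A_P^2\le\sum_j(\mathcal C^\dagger Q_j)_P^2$. The bound on $\Delta(H)$ follows from (B2) and (B3).

The recursion uses only the gate positions and has $\mathcal O(M16^k)$ branches. Each takes time $\mathcal O(n)$, because a non-identity string meets a gate in every full layer. ∎

### 2. Under arbitrary noise

*Proof of Lemma 2.* Fix $R$ and write $S=S(R)$. All strings in $K(R)$ are supported in $S$, and $K(R)$ includes the $3^{|S|}$ strings with support exactly $S$. With $\rho_S$ the reduced state,
$$\frac1{|K(R)|}\sum_{P\in K(R)}(\operatorname{Tr}\rho P)^2\le3^{-|S|}\,2^{|S|}\operatorname{Tr}\rho_S^2\le(2/3)^{|S|}.$$
If $K(R)$ contains a string of weight above $l$, then $2|R|\ge|S|\ge l+1$. So (B1) gives
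$$\Delta(T_l)\le(2/3)^{l+1}\;\mathbb E\sum_{2|R|\ge l+1}B_R^2.\tag{B4}$$

It remains to bound the last sum by $\lambda^{l+1}$. Let $\mathcal D$ be the depolarizing channel that multiplies $X,Y,Z$ by $\lambda$. Then $\mathcal N=\mathcal E\circ\mathcal D^{-1}$ is a channel. For $\lambda=1$ this is immediate. For $\lambda<1$ we have $\mathcal N^\dagger(I)=I$ and
$$\|\mathcal N^\dagger(\sigma)\|\le\sqrt2\,\|\mathcal N^\dagger(\sigma)\|_F\le\sqrt2\,(1-\gamma)/\lambda<1/3\qquad(\sigma=X,Y,Z),$$
so the Choi matrix $\frac12\big(I\otimes I+\sum_\sigma\sigma^{\mathsf T}\otimes\mathcal N^\dagger(\sigma)\big)$ is positive.

Thus $\mathcal C=\Phi\circ\mathcal D^{\otimes n}\circ\mathcal C_1$ for a channel $\Phi$, which is unital if $\mathcal E$ is. It follows that $B_R=\lambda^{|R|}(\Phi^\dagger O)_R$. By Kadison's inequality and (3),
$$\sum_{2|R|\ge l+1}B_R^2\le\lambda^{l+1}\|\Phi^\dagger O\|_F^2\le\lambda^{l+1}\operatorname{Tr}\big[\Phi(I/2^n)\,O^2\big]\le\lambda^{l+1}.\qquad∎$$

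**Remark.** For non-unital noise, $\|O\|_F\le1$ cannot replace (3) in Lemma 2. Take $d=1$ and amplitude damping with $\mathcal E^\dagger(X)=X/\sqrt2$ and $\mathcal E^\dagger(Z)=(I+Z)/2$. Put $R=X_1\cdots X_{l+1}$, $m=n-l-1$ and $O=m^{-1/2}R\sum_{i>l+1}Z_i$. Then $\|O\|_F=1$, while $B_R^2=2^{-(l+1)}m/4$. For $\rho=|0^n\rangle\langle0^n|$, the term $P=Z_1\cdots Z_{l+1}$ in (B1) gives $\Delta(T_l)\ge32^{-(l+1)}m/4$, which is unbounded in $n$. The circuits of Ref. [6] avoid this by ending with random single-qubit gates, which (2) lacks.

### 3. Sample complexity and runtime

*Proof of Theorem 2.* Let $T\subseteq T_l$. The inputs of Algorithm 1 satisfy
$$\mathbb E_\psi\big[\langle\psi|P|\psi\rangle\langle\psi|P'|\psi\rangle\big]=3^{-|P|}\,\mathbf 1_{P=P'},\tag{B5}$$
as one checks qubit by qubit. For a fixed circuit, $f(\rho)$ is therefore an average of $N$ independent variables with mean $\operatorname{Tr}(\rho\,\Pi_TA)$. Each has modulus at most $3^l|T|\sqrt M$. By Hoeffding's inequality,
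$$N=\big\lceil8\cdot9^l\,|T|^2M\,\epsilon^{-2}\ln(4/\delta)\big\rceil\tag{B6}$$
samples bring $f(\rho)$ within $\epsilon/2$ of this mean, except with probability $\delta/2$. The running time is $\mathcal O(nN|T|)$.

Put $\eta=\epsilon^2\delta/16$. If $\Delta(T)\le2\eta$, then Markov's inequality puts $\operatorname{Tr}(\rho\,\Pi_TA)$ within $\epsilon/2$ of $\operatorname{Tr}(\rho A)$, except with probability $\delta/2$. This gives (4), so we only need to choose $T$.

Take $l=\lceil\ln(1/\eta)/\ln(3/(2\lambda))\rceil$, so that $\Delta(T_l)\le\eta$ by Lemma 2. We have $l=\mathcal O(l_*)$, because
$$\frac3{2(1-\gamma)^2}\le\frac{75}{2\lambda^2}\le\Big(\frac3{2\lambda}\Big)^9.$$

1. Take $T=H\cap T_l$, with $H$ from Lemma 1 and $k=\lceil\ln(M/\eta)/(2\gamma)\rceil$. Then $\Delta(T)\le2\eta$ by (B2), and $|T|\le M16^k=(M/\epsilon\delta)^{\mathcal O(1/\gamma)}$.
2. Take $T=T_l$, which has at most $(3n+1)^l$ strings.
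3. Since $\mathcal E^\dagger(I)=I$, the operator $A$ is supported in the light cone of $O$, which has $\mathcal O(d^D)$ qubits. Let $T$ consist of the strings of $T_l$ supported there. Then $\Delta(T)=\Delta(T_l)$, $|T|\le(\mathcal O(d^D))^l$ and $M=\mathcal O(1)$.

Substituting into (B6) gives the three bounds. ∎

## Appendix C: Polynomial Learning at Every Noise Strength

### 1. A short list

*Proof of Lemma 3.* For a set $S$ of qubits, let $F_S=2^{-|S|}\sum_{\operatorname{supp}P\subseteq S}P\otimes P$ be the swap of the two copies of $S$. For a two-copy operator $J$, put
$$L_T(J)=\operatorname{Tr}\big[(\rho-\Pi_T\rho)^{\otimes2}J\big].$$
Then $\Delta(T)=L_T(\mathbb E[A\otimes A])$ and $0\le L_T(F_S)\le\operatorname{Tr}\rho_S^2\le1$. Moreover $L_T(F_S)=0$ if $T$ contains every string supported in $S$.

Insert an independent Haar-random single-qubit gate just before each noise channel. Each original gate, combined with these, is still a 2-design, so $\mathbb E[A\otimes A]$ is unchanged. The averaged two-copy Heisenberg evolution is now a composition of local steps. All steps fix the identity, and (1) gives their action on swaps.

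- *Gate step.* A gate on $\{i,j\}$ fixes $F_{\{i,j\}}$ and sends $F_{\{i\}}$ and $F_{\{j\}}$ to $\frac25(I+F_{\{i,j\}})$. A single-qubit gate fixes $F_{\{i\}}$.
- *Noise step.* Write $\mathcal E^\dagger(\sigma)=t_\sigma I+v_\sigma\cdot(X,Y,Z)$. Noise together with its inserted gate sends $F_{\{i\}}$ to $aI+bF_{\{i\}}$, where $b=\frac13\sum_\sigma|v_\sigma|^2\in[0,1]$ and $a=\frac12(1+\sum_\sigma t_\sigma^2-b)\ge0$. Evaluating on two copies of a pure state shows that $a+b$ is an average purity, so $a+b\le1$.

Every step thus sends $F_S$ to a nonnegative combination of swaps with total weight at most one.

**Claim.** For any composition $\mathcal M$ of steps, any set $W$ of qubits and any $k\ge0$, there is a list $H(W,k)$ of at most $4^{|W|}6^k$ strings such that
$$L_T(\mathcal MF_S)\le(2/3)^k\qquad\text{for all }S\subseteq W\text{ and }T\supseteq H(W,k).$$

For $k=0$, take the empty list. For $k\ge1$, use induction on the number of steps. If there are none, take all strings supported in $W$. Otherwise let $H'$ denote the lists for $\mathcal M$ with its first step removed. Unless that step is a two-qubit gate with exactly one qubit in $W$, it produces only swaps inside $W$, and $H'(W,k)$ works.

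For a gate on $i\in W$ and $j\notin W$, take
$$H(W,k)=H'(W\setminus\{i\},k)\cup H'(W\cup\{j\},k-1).$$
Its size is at most $(\frac14+\frac46)\,4^{|W|}6^k$. If $i\notin S$, the gate fixes $F_S$ and the first list suffices. If $i\in S$, the gate produces $\frac25(F_{S\setminus\{i\}}+F_{S\cup\{j\}})$, so
$$L_T(\mathcal MF_S)\le\tfrac25\big[(2/3)^k+(2/3)^{k-1}\big]=(2/3)^k .$$
This proves the claim.

Let $\mu_W$ be the Frobenius norm of the part of $\mathcal E^{\dagger\otimes n}(O)$ with support exactly $W$. For a single string in place of $O$, the sum $\sum_W\mu_W$ is a product of factors $|t_\sigma|+|v_\sigma|=\|\mathcal E^\dagger(\sigma)\|\le1$. The triangle inequality then gives $\sum_W\mu_W\le\sum_j|c_j|\le1$.

The noise steps of the output layer turn $O\otimes O$ into
$$\sum_W\mu_W^2\,3^{-|W|}\sum_{\operatorname{supp}P=W}P\otimes P .$$
Let $\mathcal M$ comprise the remaining steps. Each $L_T(\mathcal M(P\otimes P))$ is a mean square and hence nonnegative. Adding the strings with support strictly inside $W$ gives
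$$\Delta(T)\le\sum_W\mu_W^2\,(2/3)^{|W|}L_T(\mathcal MF_W).\tag{C1}$$

Let $H$ be the union of the lists $H(W,k-|W|)$ over all $W$ with $|W|\le k$ and $\mu_W\ge(2/3)^k$. There are at most $(3/2)^k$ such sets, and each list has at most $6^k$ strings. So $|H|\le9^k$.

For $T=H$, every term of (C1) is at most $\mu_W(2/3)^k$. This follows from the claim for the selected sets, and from $|W|>k$ or $\mu_W<(2/3)^k$ for the others. Summing over $W$ finishes the proof. ∎

### 2. Finding a list from data

*Proof of Theorem 3.* Divide $O$ and $\epsilon$ by $\sqrt M$, so that $\|O\|\le\sum_j|c_j|\le1$. Put
$$\eta=\epsilon^2\delta/48,\qquad l=\lceil\log_{3/2}(1/\eta)\rceil,\qquad\tau=\eta/(3\cdot27^l).$$

*The search.* For a prefix $p\in\mathcal P_r$, let
$$w(p)=\sum_{P\text{ begins with }p}3^{-|P|}A_P^2 .$$
For each $r$, these numbers sum to at most $\|A\|_F^2\le1$.

Draw two inputs $\psi,\psi'$ as in Algorithm 1, independent on the first $r$ qubits and equal on the rest. Let $y,y'$ be their labels, from separate runs. Applying (B5) to the first $r$ qubits of each input, and then to the shared qubits, gives
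$$w(p)=\mathbb E\big[\,3^{|p|}\,yy'\,\langle\psi|p\otimes I|\psi\rangle\langle\psi'|p\otimes I|\psi'\rangle\,\big].\tag{C2}$$

Start from the empty prefix. For $r=1,\dots,n$, consider the one-letter extensions of the retained prefixes that have weight at most $l$. Estimate their values of $w$ by empirical means of (C2) on fresh pairs, and retain those with estimate at least $2\tau$. If more than $1/\tau$ are retained, stop with $T=\varnothing$. Otherwise let $T$ be the list retained at $r=n$. Finally, run Algorithm 1 on $T$ with fresh samples, with $N$ given by (B6).

Let $G$ be the event that all estimates in the search are accurate to $\tau$. There are at most $4n/\tau$ of them, so $\mathcal O(9^l\tau^{-2}\log(n/\tau\delta))$ pairs per round give $\Pr[G]\ge1-\delta/4$. The total cost is polynomial.

On $G$, every retained prefix has $w\ge\tau$, so the search never stops early. It also retains every $P\in T_l$ with $A_P^2\ge3^{l+1}\tau$, since all prefixes of such a string have $w\ge3\tau$.

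*The error.* The list $T$ now depends on the circuit, so we must recheck that cross terms vanish. For a Pauli string $R$, precede the circuit by $R$, apply $R$ to every training input, and keep the labels. This preserves the joint law of circuit and data, because the first layer and the inputs are Pauli-invariant in distribution. It leaves $w$ and every sample of (C2) unchanged, and hence also $T$ and $G$. It replaces $A$ by $RAR$.

For $P\ne P'$, choose $R$ to anticommute with exactly one of them. Then $A_PA_{P'}$ changes sign, so $\mathbb E[\mathbf 1_G\mathbf 1_{P,P'\notin T}A_PA_{P'}]=0$. With $H$ from Lemma 3 for $k=l$, we obtain
$$
\begin{aligned}
\mathbb E\Big[\mathbf 1_G\big(\operatorname{Tr}\rho(A-\Pi_TA)\big)^2\Big]
&=\sum_P(\operatorname{Tr}\rho P)^2\,\mathbb E\big[\mathbf 1_G\mathbf 1_{P\notin T}A_P^2\big]\\
&\le\Delta(H\cap T_l)+9^l\,3^{l+1}\tau\;\le\;3\eta .
\end{aligned}
$$
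The last step uses (B2) and Lemmas 2 and 3.

By Markov's inequality, the probability that $G$ holds and the truncation error exceeds $\epsilon/2$ is at most $\delta/4$. Adding $\delta/4$ for the failure of $G$ and $\delta/2$ for the estimation in Algorithm 1 gives (4). ∎
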